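\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calI}{{\mathcal I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{primed}{Theorems 1$'$--5$'$}
\begin{document}

\title{The cost of marginal inference in\\ Latent Dirichlet Allocation without subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose $n$ observations come from an unknown mixture of $m$ known causes, with a Dirichlet prior on the mixture. Maennel computed the likelihood and the Bayesian estimate of the mixture with $O(3^n+m2^n)$ operations, and with $O(n3^w+mn2^w)$ operations if the interaction graph of the observations has tree width $w$. Up to a final normalization, both algorithms only add and multiply nonnegative numbers. How much faster can such an algorithm be?

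\noindent
We prove unconditional lower bounds, which also hold for approximations. For $m\ge 2^n$ the first algorithm is optimal up to a constant factor. For $m=c^n$ the bound $m2^n$ is optimal up to a polynomial in $n$ if and only if $c\le\sqrt2$ or $c\ge2$. Between these two values we improve it exponentially, and show that it cannot be improved beyond $m\cdot1.96^n$.

\noindent
In the sparse case $n3^{w-o(w)}$ operations are necessary for every fixed symmetric prior, although subtraction reduces the base from 3 to 2.
\end{abstract}

\section{Problem description}
Let $W$ be a set of $n\ge4$ observations and $Z$ a set of $m$ causes. A cause $z$ produces the observation $u$ with a known probability $\beta(u|z)$. In Latent Dirichlet Allocation \cite{BNJ} a mixture $\theta$ of causes is drawn from $Dir(\alpha)$, and each observation is produced by a cause drawn from $\theta$. Write $|\alpha|=\sum_z\alpha(z)$ and $(a)_b=a(a+1)\cdots(a+b-1)$. The probability of the observations is $\tilde p/(|\alpha|)_n$, where
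\begin{equation}
 \tilde p=\sum_{f:W\to Z}\mu(f)\prod_{u\in W}\beta(u|f(u)),
 \qquad \mu(f):=\prod_{z\in Z}\big(\alpha(z)\big)_{|f^{-1}(z)|}.
 \label{eq:p}
\end{equation}
This sum has $m^n$ terms. Maennel \cite{Maennel} rewrote it as a sum over the set partitions $\pi$ of $W$:
\begin{equation}
 \tilde p=\sum_{\pi}\prod_{J\in\pi}(|J|-1)!\,\langle\beta_J\rangle,
 \qquad \langle\beta_J\rangle:=\sum_{z\in Z}\alpha(z)\prod_{u\in J}\beta(u|z).
 \label{eq:partitions}
\end{equation}
The moments $\langle\beta_J\rangle$ take $O(m2^n)$ operations, and the sum takes another $O(3^n)$.

In the sparse case we are given a \emph{pattern}, i.e.\ a set $B_z\subseteq W$ for each cause, and $\beta(u|z)=0$ for $u\notin B_z$. The interaction graph joins two observations if they lie in a common $B_z$. If its tree width is $w$, a second algorithm of \cite{Maennel} takes $O(n3^w+mn2^w)$ operations.

Both algorithms are \emph{monotone circuits}: they start from the variables and from nonnegative constants, and each gate adds or multiplies two earlier results. So are variable elimination and sum--product networks. These computations are attractive because no cancellation occurs in them.

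We say that a monotone circuit with output $Q$ is a \emph{$\lambda$-approximation} if
\[
  \tilde p/\lambda\ \le\ Q\ \le\ \tilde p
\]
for all $\beta\ge0$ with $\sum_{u\in W}\beta(u|z)\le1$ for every $z$. The case $\lambda=1$ is exact computation. Our question is: How small can such a circuit be?

In the lower bounds the prior is symmetric, with
\[
  \alpha(z)=a\quad\hbox{for all }z,\qquad A:=|\alpha|=ma .
\]
The circuit may be designed for this one prior, and we count only its multiplications. So the bounds also hold for circuits that read $\alpha$ as an input, as the circuits in our upper bounds do.

For exact computation it does not help to let the input decide which of countably many circuits is run. One of these circuits would agree with $\tilde p$ on a set of positive measure, and hence everywhere.

\section{Our contributions}
{\bf In the general case}, for a prior of fixed total weight $A$, we obtain the following bounds on the size of the smallest exact monotone circuit.

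\begin{center}
\begin{tabular}{l||ll|ll}
 number of causes & lower bound & & upper bound & \\ \hline
 $m/n\to\infty$, $m=2^{o(n)}$ & $m2^{n-o(n)}$ & Thm.~\ref{thm:few} & $O(nm2^n)$ & Sec.~\ref{sec:related}\\
 $m=c^n$, $1<c\le\sqrt2$ & $m2^n/n^{O(1)}$ & Thm.~\ref{thm:middle} & $O(nm2^n)$ & Sec.~\ref{sec:related}\\
 $m=c^n$, $\sqrt2<c<2$ & $\Omega(m\,1.96^n)$ & Thm.~\ref{thm:middle} & $O(m(2-\delta_c)^n)$ & Thm.~\ref{thm:upper}\\
 $m\ge2^n$ & $\Omega(m2^n)$ & Thm.~\ref{thm:many} & $O(m2^n)$ & \cite{Maennel}
\end{tabular}
\end{center}

Here $\delta_c>0$. The last line is the setting that motivates \cite{Maennel}, with few observations and very many causes, and there that algorithm is optimal. The third line is unexpected: a cost of $2^n$ per cause is necessary at $m=2^{n/2}$ and at $m=2^n$, but at no exponential rate in between.

{\bf In the sparse case} we construct patterns of tree width at most $w$ that need $n3^{w-o(w)}$ multiplications (Theorem~\ref{thm:sparse}). This holds for every fixed $a$, for example for the uniform prior. The tables in Maennel's algorithm have at most $2^{w+1}$ entries, so this bound reflects the cost of combining tables, which is larger than their size.

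All our lower bounds hold for $\lambda$-approximations after division by $\lambda$. They also hold for the numerators of the Bayesian estimate (section~\ref{sec:estimate}).

\section{Related work}
\label{sec:related}
There are two lower bounds in \cite{Maennel}. One gives time $\Omega(m2^n)$ for exact algorithms that read the causes once and report the answer after each of them. The other is a reduction from the permanent. Sontag and Roy \cite{SontagRoy} showed that posterior sampling is NP-hard for extremely small $a$. Our model is incomparable with the one-pass model: it forbids subtraction, but allows approximation and arbitrary access to the input.

Curticapean \cite{Curticapean} recently computed permanents with $(2-\varepsilon)^n n^{O(1)}$ operations, using cancellation. He starts from a signed version of \eqref{eq:partitions}, and his basic dynamic program, without the signs, removes the term $3^n$ from Maennel's bound. Its state is the set of covered observations together with the cause $z$ of the open block, if there is one. A step opens a block with the first uncovered $u$ (weight $\alpha(z)\beta(u|z)$), adds any uncovered $u$ to it (weight $\beta(u|z)$), or closes it. Each block $J$ arises in $(|J|-1)!$ ways, so this evaluates \eqref{eq:partitions} with $O(nm2^n)$ monotone gates.

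Jerrum and Snir \cite{JerrumSnir} determined the monotone complexity of the permanent, and we use their parse trees. Their bounds depend only on which monomials occur. That is not enough here, because the easy polynomial $\prod_u\sum_z\beta(u|z)$ has the same monomials as $\tilde p$. The closest earlier result is due to Yehudayoff \cite{Yehudayoff}, who used the sizes of the coefficients. He proved a bound $2^{\Omega(n/\log n)}$ for $\BE\prod_u\sum_z\theta(z)\beta(u|z)$, with $m=n$ and independent random bits $\theta(z)$. Srinivasan \cite{Srinivasan} obtained a strongly exponential bound for another polynomial by exchanging parts of two monomials, and we use this exchange too. These papers do not address the best base or the additional factor $m$.

For tree width, Korhonen \cite{Korhonen} proved bounds $2^{\Omega(w)}$ for $(\max,+)$ circuits computing independent sets in graphs of bounded degree. Kluk and Nederlof \cite{KlukNederlof} obtained the sharp bound $\Omega(2^w)$ for suitable graphs of path width $w$. Their graph consists of parallel wires with gadgets for each pair of wires, and so does each of the three arms of our pattern. Tight monotone bounds in terms of tree width are also known for homomorphism polynomials \cite{KPR}. In these tight results the bound is the size of a table. We know of no earlier monotone bound in terms of tree width that matches the cost $3^w$ of joining two tables of size $2^w$.

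\section{Factorizing a circuit}
A \emph{tripartition} divides $W$ into three nonempty \emph{parts}. It \emph{splits} a set if that set is not contained in one part. A \emph{tree on $W$} is a tree with leaf set $W$ whose inner nodes have degree 3. Removing an inner node gives a tripartition. We call a family of tripartitions \emph{unavoidable} if every tree on $W$ has a node whose tripartition is in the family.

\begin{lemma}\label{lem:factor}
Suppose there is a $\lambda$-approximation with $s$ multiplications. Then there is an index set $V$ with $|V|\le s$, and for each $v\in V$ a tripartition $P_v=(I_1,I_2,I_3)$ and a function
\[
  r_v(f)=\frac{g_1(f|_{I_1})\,g_2(f|_{I_2})\,g_3(f|_{I_3})}{\mu(f)},\qquad g_1,g_2,g_3\ge0,
\]
such that for every $f:W\to Z$ and every unavoidable family $\calG$
\begin{equation}
  r_v(f)\le1\qquad\hbox{and}\qquad \sum_{v:\,P_v\in\calG}r_v(f)\ge1/\lambda.
  \label{eq:cover}
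\end{equation}
In the sparse case the same holds for all $f$ allowed by the pattern.
\end{lemma}
(Proof in appendix~\ref{app:factor}.)

One can read $r_v(f)$ as the share of the coefficient $\mu(f)$ that passes through the gate $v$. We now bound this share for assignments $f$ that use few causes.

Divide $W$ into \emph{blocks} $B_1,\dots,B_k$, and fix disjoint sets $Z_1,\dots,Z_k$ of $M=\lfloor m/k\rfloor$ causes each. A \emph{random assignment for these blocks} sends all of $B_j$ to one uniformly chosen cause in $Z_j$, independently for each $j$.

\begin{lemma}\label{lem:blocks}
For such a random assignment, $\BE\,r_v(f)\le\prod_j\rho_j$. Here $\rho_j=1$ if $P_v$ does not split $B_j$, and otherwise
\[
 \rho_j=\min\Big\{a+\frac1M,\ \ \kappa_j+\Big(\frac3M\Big)^{1/3}\Big\},
 \qquad \kappa_j:=\frac{\prod_{t=1}^3(a)_{|B_j\cap I_t|}}{(a)_{|B_j|}}.
\]
\end{lemma}
(Proof in appendix~\ref{app:blocks}.)

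Idea: If a gate splits a block and serves two of its possible causes, it also produces the assignments that give the pieces different causes. These have much smaller coefficients. For fixed $A$ and $k$, every split block therefore costs a factor of order $m$.

\section{Lower bounds for the general problem}
With very many causes, two blocks are enough.

\begin{theorem}\label{thm:many}
If $m\ge2^n$, every $\lambda$-approximation has at least
\[
  \frac{m\,(2^n-2n-2)}{\lambda\,(A+3)(A+6)}
\]
multiplications.
\end{theorem}
\begin{proof}
Let $J\subseteq W$ with $2\le|J|\le n-2$. Let $\calG_J$ consist of the tripartitions that split both $J$ and $W\setminus J$, and those that have $J$ as a part. This family is unavoidable. Indeed, if the subtrees spanned by $J$ and by $W\setminus J$ meet, a common node splits both sets. Otherwise the node of the second subtree that is closest to the first has $J$ as a part.

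Take a random assignment for the blocks $J$ and $W\setminus J$. Since $M\ge m/3$, we have $a+1/M\le\rho:=(A+3)/m$. By Lemma~\ref{lem:blocks}, $\BE\,r_v\le\rho^2$ if $P_v$ splits both blocks, and $\BE\,r_v\le\rho$ if $J$ is a part of $P_v$. For a given $v$ the second case occurs for at most three sets $J$. Summing \eqref{eq:cover} over $J$ gives
\[
 (2^n-2n-2)/\lambda\ \le\ s\,(2^n\rho^2+3\rho)\ \le\ s\,(A+6)\,\rho.\qedhere
\]
\end{proof}

For smaller $m$ a circuit can handle two blocks by trying all pairs of causes. So we need more blocks, but then the circuit has more ways to avoid splitting them.

Let $m=\lceil2^{\gamma n}\rceil$. For given blocks and a tripartition $P$, let $j(P)$ be the number of split blocks. Let $\calI(P)$ be the mutual information, in bits, between the block and the part of a uniformly random observation. We define
\[
   \mathrm{cost}(P):=\gamma\,j(P)+\calI(P).
\]
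The first term pays for knowing the causes of the split blocks. The second pays for knowing how the blocks lie in $W$.

\begin{lemma}\label{lem:cost}
Fix $A,\gamma,E>0$ and positive rational numbers $p_1,\dots,p_k$ with sum 1. Suppose that the tripartitions of cost at least $E$ are unavoidable whenever $W$ is divided into blocks of sizes $p_jn\ge2$. Then for all large $n$ every $\lambda$-approximation has at least $2^{En}/(\lambda n^{O(1)})$ multiplications.
\end{lemma}
(Proof in appendix~\ref{app:cost}.)

What remains is a question about trees. Let $h$ be the binary entropy function.

\begin{lemma}\label{lem:trees}
Assume that all blocks have at least two elements. The tripartitions of cost at least $E$ are unavoidable in each of these cases:
\begin{itemize}
\item[a)] $k$ equal blocks with $k\ge4$ even, $\ 2/k\le\gamma\le\frac12h(2/k)$, $\ E=\gamma+1$;
\item[b)] four equal blocks, $\ 1/3\le\gamma\le1/2$, $\ E=\gamma+1$;
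\item[c)] three blocks of relative sizes $\frac25,\frac25,\frac15$, $\ \gamma\ge1/2$, $\ E=\gamma+h(2/5)$.
\end{itemize}
\end{lemma}
(Proof in appendix~\ref{app:trees}.)

\begin{theorem}\label{thm:middle}
Fix $A>0$ and $c>1$, and let $m=\lceil c^n\rceil$. Every $\lambda$-approximation has at least $m2^n/(\lambda n^{O(1)})$ multiplications if $c\le\sqrt2$, and $\Omega(m\cdot1.96^n/\lambda)$ multiplications if $c>\sqrt2$.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:cost} and~\ref{lem:trees} with $\gamma=\log_2c$. For $\gamma>1/2$ use case c) and $2^{h(2/5)}>1.96$. For $1/3\le\gamma\le1/2$ use case b).

For $\gamma<1/3$ use case a) with the smallest even $k\ge2/\gamma$. Then $k\ge8$. By concavity $h(x)\ge3x$ on $[0,1/4]$, so $\frac12h(2/k)\ge3/k\ge2/(k-2)>\gamma$.
\end{proof}

The factor $2^n$ alone needs neither a small prior nor exponentially many causes.

\begin{theorem}\label{thm:few}
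If $a$ is bounded and $m/n\to\infty$, every $\lambda$-approximation has at least $2^{n-o(n)}/\lambda$ multiplications.
\end{theorem}
(Proof in appendix~\ref{app:few}.)

Remark: Theorem~\ref{thm:many} fails if subtraction is allowed. Divide $W$ into halves. The moments $\langle\beta_J\rangle$ are then the entries of the product of a $2^{n/2}\times m$ matrix and an $m\times2^{n/2}$ matrix. For $m\ge2^n$, Strassen's algorithm \cite{Strassen} therefore gives $\tilde p$ with $O(m\,(7/2)^{n/2})=O(m\cdot1.88^n)$ operations.

\section{A faster algorithm between $2^{n/2}$ and $2^n$ causes}
Could a better argument give $m2^n$ for $\sqrt2<c<2$ as well? It could not.

\begin{theorem}\label{thm:upper}
For $0<\eta\le1/14$ there is a monotone circuit that computes $\tilde p$ exactly from $\alpha$ and $\beta$ and has size
\[
 2^{o(n)}\Big(2^{(3/2+\eta)n}+m\,2^{h(1/2-\eta)n}+m^2\,2^{h(2\eta)n}\Big).
\]
In particular, for $m=\lceil c^n\rceil$ with $\sqrt2<c<2$ there is a $\delta_c>0$ such that $O(m(2-\delta_c)^n)$ gates suffice.
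\end{theorem}
(Proof in appendix~\ref{app:upper}.)

Idea: We build the partitions in \eqref{eq:partitions} one block at a time. The expensive moment is when about $n/2$ observations are covered. We pass it with precomputed moments, or skip it inside one large block, or treat two large blocks together. These three methods give the three terms.

The saving is small, as Theorem~\ref{thm:middle} says it must be. For example, $c=1.5$ and $\eta=0.04$ give $O(m\cdot1.994^n)$.

\section{Sparse probabilities}
For tree width $w$ each cause contributes to at most $2^{w+1}$ moments, so Maennel's second algorithm can be run with $O(n3^w+m2^w)$ gates. The term $3^w$ comes from multiplying polynomials in $w+1$ variables modulo the squares of the variables.

With subtraction, fast subset convolution does one such multiplication in $O(w^22^w)$ steps \cite{BHKK,vRBR}. One multiplication for each cause and for each edge of the tree decomposition then gives $\tilde p$ in $O((n+m)w^22^w)$ steps. No monotone circuit comes close to this, whether or not it follows a tree decomposition.

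\begin{theorem}\label{thm:sparse}
Fix $a_0>0$. For all large $w$ there are patterns with tree width at most $w$ and $m\le2n$ such that, for every $a\le a_0$, every $\lambda$-approximation has at least
\[
   n\cdot3^{\,w-O(w^{6/7})}/\lambda
\]
multiplications. For $a\le w^{-6}$ there are such patterns that need $\Omega\big(n3^w/(\lambda w^2)\big)$ multiplications. In both cases $n$ can be chosen to be $O(w^3)$, or arbitrarily large.
\end{theorem}
(Proof in appendix~\ref{app:sparse}.)

Idea: Each of about $w$ ``hub'' observations is explained by one of three arms, and wires carry this choice along the arms. Every two wires of an arm meet. It follows that every tree has a node which, for each hub, cuts the connection between any two of its three choices. A gate with such a tripartition can serve few of the roughly $3^w$ joint choices.

\section{Bayesian estimate of the mixture}
\label{sec:estimate}
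Given the assignment $f$, the posterior of $\theta$ is again a Dirichlet distribution. Hence $\BE[\theta(z)|W]=N_z/\sum_{z'}N_{z'}$, where
\[
  N_z:=\sum_f\big(\alpha(z)+|f^{-1}(z)|\big)\,\mu(f)\prod_{u\in W}\beta(u|f(u)).
\]
The method of \cite{Maennel} amounts to computing these numerators by a monotone circuit and normalizing them.

\begin{primed}
The lower bounds of Theorems~\ref{thm:many}, \ref{thm:middle}, \ref{thm:few} and~\ref{thm:sparse}, decreased by one, hold for monotone circuits that $\lambda$-approximate all the $N_z$. The upper bound of Theorem~\ref{thm:upper} holds for computing all the $N_z$.
\end{primed}
\begin{proof}
We have $\sum_zN_z=(n+|\alpha|)\,\tilde p$, so one more multiplication gives a $\lambda$-approximation of $\tilde p$.

For the upper bound add an observation $u_0$. By \eqref{eq:p}, $N_z$ is the derivative of the new $\tilde p$ with respect to $\beta(u_0|z)$. Reverse differentiation \cite{BaurStrassen} computes all first derivatives of a circuit at a constant multiple of its size. For a monotone circuit it uses only additions and multiplications.
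\end{proof}

\section{Conclusions and outlook}
Among monotone circuits, the base 3 in Maennel's tree width bound cannot be improved. For $m=c^n$, the term $m2^n$ can be improved exponentially exactly when $\sqrt2<c<2$.

Three questions remain open. The best base in this interval lies between 1.96 and 2, and we have not determined it. We obtain the factor $m$ for priors of bounded total weight, and do not know whether an exact circuit built only for the uniform prior needs it. Finally, our arguments do not cover circuits that divide in intermediate steps.

\clearpage
\appendix
\section*{Appendices}

\section{Notations and standard facts}
{\bf Rising factorials.}
For $1\le i\le b-1$,
\begin{equation}
  \frac{(a)_i\,(a)_{b-i}}{(a)_b}
  =\frac{a}{a+b-1}\prod_{l=1}^{i-1}\frac{a+l}{a+b-i-1+l}
  \le\frac a{a+b-1}\le\min\{a,1\}.
  \label{eq:split}
\end{equation}

{\bf Trees.}
In a tree on $W$, let $T_B$ be the smallest subtree containing $B\subseteq W$. A leaf lies in $T_B$ if and only if it belongs to $B$. An inner node lies in $T_B$ if and only if it splits $B$. If $|B|\ge2$, the node of $T_B$ closest to a disjoint subtree is an inner node. Pairwise intersecting subtrees have a common node (the Helly property).

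Call a tripartition \emph{balanced} if all parts have size at most $n/2$. Balanced tripartitions are unavoidable. To see this, direct each edge towards the side with more than $n/2$ leaves, if there is one, and take a node without outgoing edges.

{\bf Entropy.}
$H$ denotes entropy in bits. For $n_1+n_2+n_3=n$ and $H=H(\frac{n_1}n,\frac{n_2}n,\frac{n_3}n)$ we have (\cite{CoverThomas}, chapter 11.1)
\begin{equation}
  (n+1)^{-2}\,2^{nH}\le\binom{n}{n_1,n_2,n_3}\le2^{nH}.
  \label{eq:multinomial}
\end{equation}
For the sizes of a balanced tripartition, $H\ge1$.

Let the \emph{classes} be either the three parts of $P$, or one part and its complement. Let $x_t$ be the relative size of class $t$, let $y_t$ be the total relative size of some blocks contained in that class, and let $y=\sum_t y_t>0$. Then
\begin{equation}
  \calI(P)\ \ge\ \sum_t y_t\log_2\frac1{x_t}\ \ge\ y\,H\big((y_t/y)_t\big).
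  \label{eq:info}
\end{equation}
Indeed, merging parts does not increase the mutual information. The mutual information between block and class is the weighted average, over the blocks, of the Kullback--Leibler divergence of the class distribution in the block from $(x_t)$. This divergence is nonnegative, and it equals $\log_2(1/x_t)$ for a block inside class $t$. The second inequality is Gibbs' inequality.

\section{Proof of Lemma \ref{lem:factor}}
\label{app:factor}
{\bf Step 1: coefficients.}
Remove the gates that compute zero. At each addition whose two inputs have different lowest degrees, keep only the input with the smaller one. Every gate now computes the lowest homogeneous component of its former polynomial.

For positive values of the variables, $Q(x\beta)/x^n$ stays between two positive constants as $x\to0$. So the new output is $\lim_{x\to0}Q(x\beta)/x^n$. We call it $Q$ again. It satisfies $\tilde p/\lambda\le Q\le\tilde p$ for \emph{all} $\beta\ge0$.

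Next multiply the variables of a single observation by $x$, and let $x\to0$ and $x\to\infty$. Since $\tilde p$ is proportional to $x$ and $Q$ has nonnegative coefficients, each monomial of $Q$ has degree one in these variables. Hence $Q=\sum_f\nu(f)\prod_u\beta(u|f(u))$. Evaluating at the 0-1 matrix of $f$ gives
\begin{equation}
   \mu(f)/\lambda\le \nu(f)\le\mu(f).
   \label{eq:coeff}
\end{equation}

{\bf Step 2: parse trees.}
Unfold the circuit into a formula. A parse tree starts at the output and keeps both inputs of each multiplication and one input of each addition. Its value is the product of its leaves, and $Q$ is the sum of these values. By step 1, each parse tree has exactly one variable leaf for each observation.

The portion of a parse tree below a gate $v$ can be replaced by any parse tree of $v$. Therefore all parse trees of $v$ use the same set $W_v$ of observations. For a multiplication $v$ with inputs $v',v''$ put
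\[
   P_v=(I_1,I_2,I_3):=(W_{v'},\,W_{v''},\,W\setminus W_v).
\]
Let $V$ be the set of multiplications that occur in a parse tree and for which these three sets are nonempty.

A gate $v\in V$ occurs at most once in a parse tree, since two occurrences would repeat an observation. A parse tree through $v$ consists of three independent choices: the portions below $v'$ and below $v''$, and the rest. So the parse trees through $v$ sum to a product of three polynomials with nonnegative coefficients, in the variables of $I_1$, $I_2$ and $I_3$. Let $g_1,g_2,g_3$ be their coefficient functions. Then $r_v(f)\le \nu(f)/\mu(f)\le1$.

In a parse tree, take the smallest subtree containing the variable leaves and suppress its nodes of degree two. This gives a tree on $W$. Its inner nodes are gates $v\in V$, with tripartitions $P_v$. So every parse tree passes through some $v$ with $P_v\in\calG$. Hence $\sum_{P_v\in\calG}r_v(f)\ge \nu(f)/\mu(f)$, and \eqref{eq:coeff} finishes the proof. \qed

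\section{Proof of Lemma \ref{lem:blocks}}
\label{app:blocks}
Let $D_j=\{t:B_j\cap I_t\ne\emptyset\}$. Give each piece $B_j\cap I_t$ with $t\in D_j$ its own cause $z_{jt}\in Z_j$. Then $g_t$ becomes a function of the variables $z_{jt}$ with second index $t$. Divide $g_1$ by $\prod_j(a)_{|B_j|}$. Since the sets $Z_j$ are disjoint, the inequality $r_v\le1$ becomes
\begin{equation}
   g_1g_2g_3\ \le\ \prod_{j=1}^kK_j\big((z_{jt})_{t\in D_j}\big).
   \label{eq:kernel}
\end{equation}
Here $K_j=\prod_{z\in Z_j}(a)_{b(z)}/(a)_{|B_j|}$, where $b(z)$ is the number of observations sent to $z$.

We have $K_j=1$ on the diagonal, i.e.\ when all its arguments agree. Off the diagonal, $K_j\le\min\{a,1\}$ by \eqref{eq:split}. When all arguments differ, $K_j=\kappa_j$. The quantity $\BE\,r_v(f)$ is the mean of $g_1g_2g_3$ over the points that are diagonal for every $j$.

{\bf One block.}
Let $d=|D_j|$, and let $\|\cdot\|_d$ be the $L^d$ norm for the uniform distribution on $Z_j$. We claim that for nonnegative functions $\phi_t$ on $Z_j$,
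\begin{equation}
  \Phi:=\prod_{t\in D_j}\phi_t(z_{jt})\le K_j\ \hbox{ everywhere}
  \quad\Longrightarrow\quad
  \prod_{t\in D_j}\|\phi_t\|_d\le\rho_j.
  \label{eq:oneblock}
\end{equation}
This is clear for $d=1$. For $d=2,3$, the $d$-th power of the product of norms is the mean of $\Phi^d$ over all of $Z_j^d$.

Exchanging the first coordinates of two different diagonal points gives two points off the diagonal, and it preserves the product of the two values of $\Phi$. So this product is at most $a^2$. Thus $\Phi$ exceeds $a$ in at most one point, and there $\Phi\le1$. The mean of $\Phi^d$ is therefore at most $a^d+M^{-d}\le(a+1/M)^d$.

Also, at most a fraction $3/M$ of the points have two equal coordinates. So the mean is at most $\kappa_j^d+\min\{1,3/M\}\le(\kappa_j+(3/M)^{1/3})^d$. This proves \eqref{eq:oneblock}.

{\bf All blocks.}
For $t\in D_1$ replace $g_t$ by its $L^{|D_1|}$ norm in the variable $z_{1t}$. By H\"older's inequality this does not decrease the diagonal mean of $g_1g_2g_3$. Now fix arbitrary values of all variables with $j\ge2$, and apply \eqref{eq:oneblock}, absorbing the constant factors into one $\phi_t$. This shows that the new functions satisfy \eqref{eq:kernel} with $K_1$ replaced by the constant $\rho_1$.

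Repeat this for $j=2,\dots,k$. At the end $g_1,g_2,g_3$ are constants whose product is at most $\prod_j\rho_j$. \qed

\section{Proof of Lemma \ref{lem:cost}}
\label{app:cost}
First note that observations can be removed. After step 1 of appendix~\ref{app:factor}, set $\beta(u|z)=1$ for all $z$ and all unwanted $u$. This turns $\tilde p$ into a constant multiple of the polynomial for the remaining observations, and one multiplication corrects the constant. By removing $O(1)$ observations we may assume that the numbers $b_j=p_jn$ are integers. We still have $m\ge2^{\gamma n}$.

Choose blocks $B_1,\dots,B_k$ of these sizes uniformly at random, and then a random assignment $f$ for them. Fix $v$ and let $n_t=|I_t|$. We call the matrix $b_{jt}=|B_j\cap I_t|$ the \emph{type}. It determines $j(P_v)$ and $\calI(P_v)$. By symmetry we may fix the blocks and choose the parts at random instead. So a type has probability
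\begin{equation}
  \binom n{n_1,n_2,n_3}^{-1}\prod_{j=1}^k\binom{b_j}{b_{j1},b_{j2},b_{j3}}.
  \label{eq:type}
\end{equation}
By \eqref{eq:multinomial} this is at most $(n+1)^2\,2^{-n\calI(P_v)}$.

For large $n$ we have $a+1/M\le(A+2k)/m$. So by Lemma~\ref{lem:blocks}, the expectation of $r_v(f)$ given the type is at most $(A+2k)^k\,2^{-\gamma n\,j(P_v)}$.

Apply \eqref{eq:cover} to the tripartitions of cost at least $E$ for the chosen blocks, and take expectations. There are at most $(n+1)^{3k}$ types, so
\[
  1/\lambda\ \le\ s\,(n+1)^{3k+2}\,(A+2k)^k\,2^{-En}.
\]
This is the claim. \qed

\section{Proof of Lemma \ref{lem:trees}}
\label{app:trees}
Fix a tree on $W$.

{\bf Case a).}
Take a node with a balanced tripartition. Let $j$ be the number of blocks it splits, and let $k_t$ be the number of blocks contained in part $t$.

\emph{If $j=0$}, then $1\le k_t\le k/2$ and $\sum k_t=k$. The vertices of this polytope are the permutations of $(k/2,\,k/2-1,\,1)$. By \eqref{eq:info} and concavity of the entropy,
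\[
  \calI\ \ge\ H\Big(\frac12,\frac12-\frac1k,\frac1k\Big)=1+\frac12h(2/k)\ \ge\ 1+\gamma.
\]

\emph{If $j=1$}, we need $\calI\ge1$. If some $k_t=k/2$, then that part and its complement are unions of blocks, and \eqref{eq:info} gives $\calI\ge1$. Otherwise all $k_t\le k/2-1$ and $\sum k_t=k-1$. The vertices of this polytope are the permutations of $(k/2-1,\,k/2-1,\,1)$. Put $x=1/(k-1)$. Since $h(x)\ge2x$ on $[0,1/2]$, \eqref{eq:info} gives
\[
  \calI\ \ge\ \frac{k-1}k\big(1-x+h(x)\big)\ \ge\ \frac{k-1}k\,(1+x)=1.
\]

\emph{If $j\ge2$}, the first inequality in \eqref{eq:info} gives $\calI\ge1-j/k$, because all $x_t\le1/2$. Since $(j-1)\gamma\ge2(j-1)/k\ge j/k$, the cost is at least $1+\gamma$.

Note that the assumption $\gamma\ge2/k$ was used only for $j\ge2$.

{\bf A second way to choose the node.}
Let $j^*$ be the largest number of blocks split by any node. We claim:
\begin{quote}
$(*)$ If $2\le j^*<k$, some node splits $j^*$ blocks and has a part $F$ that contains a whole block and is disjoint from one of the split blocks.
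\end{quote}
Let $S$ be a set of $j^*$ blocks split by one node, and let $B'\notin S$ be another block. The subtree $\bigcap_{B\in S}T_B$ consists of inner nodes, and by maximality it is disjoint from $T_{B'}$. Take its node closest to $T_{B'}$, and let $F$ be the part in the direction of $T_{B'}$. Then $B'\subseteq F$. The next node in this direction lies outside $T_B$ for some $B\in S$, so $B\cap F=\emptyset$. This proves $(*)$.

At this node at least $k-j^*+1$ blocks lie entirely inside or entirely outside $F$, with at least one of them on each side. We apply \eqref{eq:info} to these blocks and the classes $F$ and $W\setminus F$.

{\bf Case b).}
If $j^*\le1$, the argument of case a) applies, since $\gamma\le\frac12=\frac12h(1/2)$.

If $j^*=2$, then $(*)$ gives $\calI\ge\frac34h(1/3)>\frac23$. The cost is at least $2\gamma+\frac23\ge\gamma+1$.

If $j^*=3$, then $(*)$ gives $\calI\ge\frac12$. The cost is at least $3\gamma+\frac12\ge\gamma+1$.

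If $j^*=4$, some node has cost at least $4\gamma\ge\gamma+1$.

{\bf Case c).}
If $j^*=3$, some node has cost at least $3\gamma\ge\gamma+1$.

If $j^*=2$, then $(*)$ gives $\calI\ge\min\{\frac45,\frac35h(1/3)\}>\frac12$. The cost is at least $2\gamma+\frac12\ge\gamma+1$.

Otherwise the subtrees of the three blocks are pairwise disjoint. Let $B_1,B_2$ be the large blocks, and let $v_1\in T_{B_1}$ and $v_2\in T_{B_2}$ be the ends of the shortest path between their subtrees. Let $S_i$ be the union of the two parts at $v_i$ that point away from this path. Then $B_i\subseteq S_i$ and $S_1\cap S_2=\emptyset$.

The third block cannot meet both $S_1$ and $S_2$, since its subtree would then contain $v_1$. So $S_i=B_i$ for some $i$. The node $v_i$ splits $B_i$ and has $W\setminus B_i$ as a part. By \eqref{eq:info} its cost is at least $\gamma+h(2/5)$. \qed

\section{Proof of Theorem \ref{thm:few}}
\label{app:few}
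Let $b\to\infty$ so slowly that $b=o(n)$ and $3^{3b+1}\le\lfloor m/n\rfloor$. Remove fewer than $b$ observations, as in appendix~\ref{app:cost}, so that $b$ divides $n$. Choose $k=n/b$ random blocks of size $b$, and a random assignment for them. Since $M\ge3^{3b+1}$, we have $\rho_j\le\kappa_j+3^{-b}$ in Lemma~\ref{lem:blocks}. This includes the blocks that are not split, for which $\kappa_j=1$.

Vandermonde's identity for rising factorials gives
\[
 \sum_{b_1+b_2+b_3=b}\binom b{b_1,b_2,b_3}
 \Big(\frac{(a)_{b_1}(a)_{b_2}(a)_{b_3}}{(a)_b}+3^{-b}\Big)
 =\frac{(3a)_b}{(a)_b}+1.
\]
This is at most $4(eb)^{2a}$, because $(3a)_b/(a)_b=3\prod_{i=1}^{b-1}\big(1+\frac{2a}{a+i}\big)$.

Let $P_v$ be balanced. Summing over the types with \eqref{eq:type} and \eqref{eq:multinomial}, we get
\[
  \BE\,r_v(f)\ \le\ (n+1)^2\,2^{-n}\,\big(4(eb)^{2a}\big)^{n/b}=2^{-n+o(n)}.
\]
Balanced tripartitions are unavoidable, so \eqref{eq:cover} gives the claim. \qed

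\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
We need to pass from small subsets of $W$ to large ones without visiting all subsets of size $n/2$. Monotone circuits for such sums were studied in \cite{KKK}. We use a decomposition into Kronecker products, an idea that also appears in \cite{BKKN}.

\begin{lemma}\label{lem:sweep}
Let $0\le\ell\le\ell'\le n$. Given numbers $x_u$ for $u\in W$ and $F(I)$ for $|I|=\ell$, a monotone circuit of size $2^{o(n)}\max\{\binom n\ell,\binom n{\ell'}\}$ computes
\[
  F'(I')=\sum_{I\subseteq I',\ |I|=\ell}F(I)\prod_{u\in I'\setminus I}x_u
  \qquad\hbox{for all }|I'|=\ell'.
\]
\end{lemma}
\begin{proof}
Divide $W$ into at most $\lceil\sqrt n\rceil$ groups $W_i$ of size at most $\lceil\sqrt n\rceil$. There are $2^{o(n)}$ choices for the numbers $\ell_i=|I\cap W_i|$ and $\ell_i'=|I'\cap W_i|$. We treat each choice separately and add the results.

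For one choice the map is a Kronecker product of matrices with $\binom{|W_i|}{\ell_i'}$ rows and $\binom{|W_i|}{\ell_i}$ columns. Their entries are zero or products of some $x_u$. Apply these factors one at a time, beginning with those that have no more rows than columns. The length of the current vector first decreases and then increases, so it never exceeds $\max\{\binom n\ell,\binom n{\ell'}\}$. Each entry of each vector takes $O(n2^{\sqrt n})$ gates.
\end{proof}

There are $2^{o(n)}$ multisets of positive integers with sum $n$. So it suffices to compute the terms of \eqref{eq:partitions} with one given multiset of block sizes. We will order the sizes as $b_1,\dots,b_k$, with partial sums $\ell_i=b_1+\dots+b_i$. Put $F_0(\emptyset)=1$ and
\begin{equation}
  F_i(I)=\sum_{J\subseteq I,\ |J|=b_i}F_{i-1}(I\setminus J)\,(b_i-1)!\,\langle\beta_J\rangle
  \qquad\hbox{for }|I|=\ell_i.
  \label{eq:step}
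\end{equation}
Then $F_k(W)$ is the required sum, multiplied by the number of ways to permute blocks of equal size. This constant can be corrected by one multiplication.

Call a number \emph{central} if it lies strictly between $(\frac12-\eta)n$ and $(\frac12+\eta)n$. If $\ell$ is not central, then $\binom n\ell\le L:=2^{h(1/2-\eta)n}$. We have two ways to carry out \eqref{eq:step}.
\begin{itemize}
\item[(i)] If neither $\ell_{i-1}$ nor $\ell_i$ is central, apply Lemma~\ref{lem:sweep} once for each cause, with $x_u=\beta(u|z)$. Add the results with weights $(b_i-1)!\,\alpha(z)$. This takes $2^{o(n)}mL$ gates.
\item[(ii)] If $\ell_{i-1}$ or $\ell_i$ is central but $b_i$ is not, compute the moments with $|J|=b_i$ using $O(nmL)$ gates. Then evaluate \eqref{eq:step} term by term. The total number of terms is at most $2^n\min\{2^{\ell_i},2^{n-\ell_{i-1}}\}\le2^{(3/2+\eta)n}$.
\end{itemize}

{\bf Case 1.} No block size is central. Then in any order, (i) or (ii) applies to each step.

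In the remaining cases fix a block of central size $b$. The total size $n-b$ of the other blocks is also central.

{\bf Case 2.} The other blocks can be divided into two groups, each of total size at least $2\eta n$. Each group then has total size less than $(\frac12-\eta)n$. Put one group first, then $b$, then the other group. No $\ell_i$ is central, so (i) applies to each step.

{\bf Case 3.} There is no such division. Then one of the other blocks has size $b'\ge2\eta n$. Otherwise we could collect blocks until their total size lies in $[2\eta n,4\eta n)$. Since $n-b>(\frac12-\eta)n\ge6\eta n$, this would be a division as in case 2.

The blocks other than these two have total size $\ell<2\eta n$, again because we are not in case 2. Put them first, and compute $F_{k-2}$ by (i). Now $F_k(W)$ is $(b-1)!\,(b'-1)!$ times
\[
  \sum_{|I|=\ell}F_{k-2}(I)\sum_{z,z'\in Z}\alpha(z)\alpha(z')\;
  [X^b]\prod_{u\notin I}\big(\beta(u|z)X+\beta(u|z')\big).
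\]
Each coefficient $[X^b]$ takes $O(n^2)$ monotone gates, so this sum takes $O(n^2m^22^{h(2\eta)n})$ gates.

This proves the size bound. For $\gamma=\log_2c\in(\frac12,1)$, choose $\eta$ with $\eta<\gamma-\frac12$ and $h(2\eta)<1-\gamma$. Then all three exponents are smaller than $1+\gamma$. \qed

\section{Proof of Theorem \ref{thm:sparse}}
\label{app:sparse}
The pattern consists of $N$ disjoint copies of the following construction, which has parameters $q\ge3$ and $R\ge2$.

{\bf The construction.}
List the two-element subsets of $\{1,\dots,q\}$ as $e_1,e_2,\dots$. For each \emph{arm} $x\in\{1,2,3\}$ and each such subset $e$ there is a \emph{cell} $(x,e)$. The \emph{wire} $(x,i)$ is the sequence of the $q-1$ cells $(x,e)$ with $i\in e$, in the order of the list. The observations are
\begin{itemize}
\item a \emph{hub} $u_i$ for each $1\le i\le q$;
\item \emph{links} $u_{x,i,1},\dots,u_{x,i,q-2}$ for each wire $(x,i)$;
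\item $R$ \emph{private} observations for each cell.
\end{itemize}
We put $u_{x,i,0}:=u_i$ for all three arms. The symbol $u_{x,i,q-1}$ is to be omitted wherever it occurs.

Each cell $(x,e)$ has four causes $z=(x,e,S)$, one for each $S\subseteq e$. The set $B_z$ contains the private observations of the cell. In addition, for each $i\in e$, if the cell is the $\ell$-th cell of the wire $(x,i)$, then $B_z$ contains
\[
   u_{x,i,\ell-1}\ \hbox{ if } i\in S,\qquad u_{x,i,\ell}\ \hbox{ if } i\notin S.
\]
Altogether $n\le3NRq^2$ and $m\le2n$.

{\bf Tree width.}
Fix a copy and an arm $x$. Let $X_j$ consist of the observations $u_{x,i,\ell}$ for $1\le i\le q$, where $\ell$ is the number of sets among $e_1,\dots,e_j$ that contain $i$. Give the cell $(x,e_j)$ the bag consisting of $X_{j-1}\cup X_j$ and its private observations. This bag contains the four sets $B_z$ of the cell and has at most $q+2+R$ elements.

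The bags of an arm form a path. Attach the first bags of the three paths to the bag $X_0$ of all hubs. The bags containing a given observation are connected, so this is a tree decomposition. Hence the tree width is at most $q+R+1$.

{\bf A family of assignments.}
A choice $\sigma\in\{1,2,3\}^q$ \emph{selects} in each cell $(x,e)$ the cause with $S=\{i\in e:\sigma_i=x\}$. If $\sigma_i=x$, the selected causes along the wire $(x,i)$ cover $u_{x,i,0},\dots,u_{x,i,q-2}$ once each. If $\sigma_i\ne x$, they cover $u_{x,i,1},\dots,u_{x,i,q-2}$ once each. So the sets $B_z$ of the selected causes partition the observations of the copy.

Making one choice in every copy gives $\sigma\in\{1,2,3\}^{qN}$. Let $f_\sigma$ be the assignment that sends $B_z$ to $z$ for every selected $z$.

{\bf An unavoidable family.}
Fix a copy. For $1\le i\le q$ and two different arms $x,x'$, let $U_{i,x,x'}$ be the set of private observations of the cells on the wires $(x,i)$ and $(x',i)$. Say that a tripartition \emph{cuts} the copy if it splits all these sets.

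Any two of the sets intersect, because two pairs of arms share an arm, and two wires of an arm share a cell. By the Helly property, the subtrees they span in a tree on $W$ have a common node. No observation lies in all the sets, so this is an inner node. Thus the tripartitions that cut a given copy are unavoidable.

{\bf Exchanging two assignments.}
Fix $v\in V$ and put $\epsilon=a/(a+R-1)$. Suppose that $\sigma$ and $\tau$ differ in $d$ coordinates, all in copies cut by $P_v$. We claim that
\begin{equation}
   r_v(f_\sigma)\,r_v(f_\tau)\le\epsilon^{d/3}.
   \label{eq:exchange}
\end{equation}
Let $\Delta$ be the set of causes selected by exactly one of $\sigma,\tau$. Consider a coordinate with $\sigma_i=x\ne x'=\tau_i$. In each cell of the wires $(x,i)$ and $(x',i)$, the two selected causes differ, so both lie in $\Delta$. Their sets $B_z$ form a connected family:
\begin{itemize}
\item The two sets in one cell share its private observations.
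\item The link between two consecutive cells is covered from one cell under $\sigma$ and from the other under $\tau$.
\item The hub is covered from the first cell of $(x,i)$ under $\sigma$ and from the first cell of $(x',i)$ under $\tau$.
\end{itemize}
The union of these sets contains $U_{i,x,x'}$, which $P_v$ splits. So $P_v$ splits one of the sets.

Each cell lies on two wires. Hence $P_v$ splits at least $d/2$ of the sets $B_z$ with $z\in\Delta$. A split set meets at least two of the three parts. So there is a part $I$ such that at least $d/3$ of these sets meet both $I$ and $W\setminus I$.

Let $f'$ agree with $f_\sigma$ on $I$ and with $f_\tau$ elsewhere, and define $f''$ the other way round. Both are allowed by the pattern. The product of the numerators of $r_v$ is the same for $f',f''$ as for $f_\sigma,f_\tau$. A cause selected by both $\sigma$ and $\tau$ has the same preimage under all four maps. Since $r_v\le1$, we obtain
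\[
  r_v(f_\sigma)\,r_v(f_\tau)\ \le\ \frac{\mu(f')\,\mu(f'')}{\mu(f_\sigma)\,\mu(f_\tau)}
  =\prod_{z\in\Delta}\frac{(a)_{|B_z\cap I|}\,(a)_{|B_z\setminus I|}}{(a)_{|B_z|}}.
\]
Now \eqref{eq:exchange} follows from \eqref{eq:split} and $|B_z|\ge R$.

{\bf Counting.}
Suppose $P_v$ cuts $k_v$ copies. Fix the coordinates in the other copies, and let $\tau$ maximize $r_v(f_\tau)$ over the remaining choices. By \eqref{eq:exchange}, each such choice $\sigma$ at Hamming distance $d$ from $\tau$ has $r_v(f_\sigma)\le\epsilon^{d/6}$. Summing over these choices, we find that for uniformly random $\sigma$
\[
   \BE\,r_v(f_\sigma)\le\rho^{k_v},\qquad \rho:=\Big(\frac{1+2\epsilon^{1/6}}3\Big)^q.
\]
Apply \eqref{eq:cover} once for each copy, add the inequalities and take expectations. If $\rho\le1/2$, this gives
\[
   N/\lambda\ \le\ \sum_{v\in V}k_v\,\rho^{k_v}\ \le\ s\rho,
   \qquad\hbox{so}\qquad
   s\ \ge\ \frac{n\,3^q\,\exp(-2q\epsilon^{1/6})}{3\lambda Rq^2}.
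\]

Finally put $q=w-R-1$. For $a\le a_0$ take $R=\lceil w^{6/7}\rceil$, so that $q\epsilon^{1/6}=O(w^{6/7})$. For $a\le w^{-6}$ take $R=2$, so that $q\epsilon^{1/6}\le1$. In both cases $\rho\le1/2$ for large $w$, and we get the two bounds of the theorem. The choice $N=1$ gives $n=O(w^3)$. \qed

\end{document}
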